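# KKT points of the filter reformulation beyond P₀-matrices: nearly skew-symmetric Gaussian complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filter methods for a complementarity problem minimize the sum of the squared complementarity products over the feasible set, and they are only guaranteed to reach a KKT point. A condition on the Jacobian alone that makes every KKT point a solution must imply the $P_0$ property. We show that random problems can need far less. We consider linear problems with matrix $M=\omega I+ee^T/n+S+\varepsilon W$, where $S$ and $W$ are normalized skew-symmetric and symmetric Gaussian matrices. The constant term is a small Gaussian perturbation of a bounded vector with a nonnegligible negative part. First, we prove that if $\omega\ge C\varepsilon^2$, then with probability tending to one exponentially in $n$ the reformulation has exactly one KKT point, and this point solves the problem. Second, we prove that if $\varepsilon$ is small and $\omega\le c\varepsilon$, then with high probability $M$ is not a $P_0$-matrix. Thus a regularization of order $\varepsilon^2$ removes all spurious KKT points, whereas every condition on the matrix alone needs order $\varepsilon$.

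**MSC:** 90C33; 90C26; 60B20

**Keywords:** Complementarity problems; Filter method; KKT point; $P_0$-matrix; Kac–Rice formula

## 1 Introduction

For a continuously differentiable $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

It is a basic model of equilibrium in engineering and economics [1, 2]. The filter method [3] has been applied to it [4, 5] through the reformulation

$$\min\ \Phi(x)=\frac12\sum_{i=1}^n[x_iF_i(x)]^2\quad\text{subject to}\quad x\ge0,\ F(x)\ge0. \tag{1.2}$$

The convergence theory of these algorithms delivers only a KKT point of (1.2). We call a KKT point *spurious* if it does not solve (1.1).

Wang, Gu and Wang [6] proved that a KKT point is not spurious if the Jacobian there is positive semidefinite or a $P$-matrix. They also gave regularity conditions, related to those of Moré [7]. For affine $F$ and the objective $x^TF(x)$, Cottle, Pang and Venkateswaran [8] showed that the row sufficient matrices are exactly those for which no constant term produces a spurious point. All these matrix classes are contained in $P_0$. However, the algorithm in [6] also solves examples that are not $P_0$, and that paper ends by asking for other conditions. Can (1.2) be free of spurious points far outside the class $P_0$?

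We answer this question for the problems

$$F(x)=Mx+q,\qquad M=\omega I+\tfrac1n ee^T+S+\varepsilon W,\qquad q=b+\delta g. \tag{1.3}$$

Here $S$ is skew-symmetric Gaussian, as in a random zero-sum game, $\varepsilon W$ is symmetric Gaussian noise, and $\omega I$ is a Tikhonov term. The vector $b$ is bounded and has a nonnegligible negative part, $g$ is Gaussian, and $0<\delta\le\varepsilon$; see Assumption 1. For large $n$, monotonicity needs $\omega$ to be at least about $2\varepsilon$.

Our main result, Theorem 3, states that $\omega\ge C\varepsilon^2$ already excludes, with high probability, every spurious KKT point in the whole feasible set. Theorem 4 states that, for small $\varepsilon$, the $P_0$ property needs $\omega$ of order $\varepsilon$.

The matrices (1.3) form the elliptic ensemble used for Lotka–Volterra systems. For $q=-e$, nonrigorous calculations [9, 10] predict that the equilibrium ceases to be unique at $\omega\approx\sqrt2\,\varepsilon^2$; see [11] for counts of equilibria. The rigorous results of [12, 13] for elliptic and symmetric models work in the positive definite range. These papers concern the solutions of (1.1), not the KKT points of a merit function. The prediction suggests that the order $\varepsilon^2$ is optimal, but we do not prove this.

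We count KKT points by the Kac–Rice formula, a standard tool for random landscapes [14, 15]. The difficulty is that the logarithm of the count, divided by $n$, must be controlled to order $\varepsilon^2$, although the objective is quartic and there are $4^n$ possible active sets. We reduce the count to an integral over the KKT conditions of a single index, and show that this integral is at most one.

Section 2 collects the tools. Section 3 bounds the level sets and the KKT points, and Sect. 4 counts the spurious points. The main theorem is proved in Sect. 5 and compared with the matrix conditions in Sect. 6.

**Notation:** $e=(1,\dots,1)^T$, $e_i$ is the $i$th unit vector, and $\circ$ is the componentwise product. The operations $u_+$, $u_-=(-u)_+$ and $|u|$ are componentwise. Inner products and norms of vectors are *normalized*:

$$\langle u,w\rangle=u^Tw/n,\qquad \|u\|^2=\langle u,u\rangle,\qquad \bar u=\langle u,e\rangle .$$

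For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms. The positive constants $c,C$ depend only on the parameter $L$ below and may change from line to line. The symbol $\mathsf p$ denotes any factor of the form $(Cn/\delta)^C$.

## 2 Preliminaries

**Assumption 1** $F$ is given by (1.3), where $\omega\ge0$ and $0<\delta\le\varepsilon\le1$, and:

1. $S^T=-S$ and $W^T=W$. The variables $S_{ij},W_{ij}\sim N(0,1/n)$ for $i<j$, $W_{ii}\sim N(0,2/n)$ and $g_i\sim N(0,1)$ are independent.
2. $b$ is deterministic, with $\max_i|b_i|\le L$ and $\|b_-\|\ge1/L$ for some $L\ge1$.

This assumption holds throughout. It allows $b=-e$ with $L=1$. We write $G=S+\varepsilon W$.

Let $\Lambda\subset\mathbb R^4$ be the union of the following sets of points $(x,y,z,s)$:

$$\begin{aligned}
\Lambda_0&=\{x,y>0,\ z=x^2y,\ s=xy^2\}, &\Lambda_1&=\{x>0,\ z\le0,\ y=s=0\},\\
\Lambda_2&=\{y>0,\ s\le0,\ x=z=0\}, &\Lambda_3&=\{z,s\le0,\ x=y=0\}.
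\end{aligned}$$

For $p=(x,y,z,s)\in\Lambda^n$, put

$$\Gamma(p)=(Mx+q-y,\ M^Tz+s).$$

**Lemma 1** (cf. [6, Lemma 7]) *A vector $x$ is a KKT point of (1.2) if and only if $\Gamma(x,y,z,s)=0$ for some $(x,y,z,s)\in\Lambda^n$. If $x$ is spurious, then $z\ne0$. Everywhere on $\Lambda^n$,*

$$z\circ s\ge0,\qquad z_iy_i=x_is_i=(x_iy_i)^2. \tag{2.1}$$

*Proof* Let $y=F(x)$, and let $\mu,\nu$ be the multipliers of $y\ge0$ and $x\ge0$. Set $z_i=x_i^2y_i-\mu_i$ and $s_i=x_iy_i^2-\nu_i$. Stationarity becomes $M^Tz+s=0$, and the other KKT conditions say that each index lies in $\Lambda$. A spurious point has an index in $\Lambda_0$, where $z_i>0$. Relation (2.1) is checked on each piece. □

**Lemma 2** ([2]) *A matrix $M$ is a $P_0$-matrix if and only if every $z\ne0$ has an index $i$ with $z_i\ne0$ and $z_i(Mz)_i\ge0$. If $M$ is not a $P_0$-matrix, then $M+D$ is singular for some positive diagonal matrix $D$.*

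**Lemma 3** ([16, Theorem 6.2, Propositions 6.5 and 6.11]) *Let $\Gamma:O\to\mathbb R^d$ be a Gaussian field with smooth paths on an open set $O\subset\mathbb R^m$, and let each $\Gamma(p)$ have a density $f_p$. If $m<d$, then almost surely $\Gamma$ has no zero. If $m=d$, the expected number of zeros in a Borel set $B\subset O$ is*

$$\int_B\mathbb E\big[\,|\det\Gamma'(p)|\ \big|\ \Gamma(p)=0\big]\,f_p(0)\,dp .$$

**Lemma 4** (1) ([17]) *With probability at least $1-Ce^{-cn}$, we have $\|S\|\le3$, $\|W\|\le3$ and $\|g\|\le2$.*

(2) ([18, Theorem 3.3]) *If a $k\times k$ matrix $A$ has independent Gaussian entries of variance $\sigma^2$ and arbitrary means, then $\mathbb P(\|A^{-1}\|\ge t)\le2.35\sqrt k/(t\sigma)$.*

The next lemma is a standard covering argument for nearly sparse vectors.

**Lemma 5** *For every $A\ge0$ there are $\theta\in(0,1)$ and $c,C>0$, depending only on $A$, such that with probability at least $1-Ce^{-cn}$, all $u\in\mathbb R^n$ satisfy*

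$$\|u\|=1,\quad\langle|u|,e\rangle\le\theta\quad\Longrightarrow\quad\langle(Su-Ae)_+,e\rangle\ge\theta .$$

*Proof* Let $4a=\mathbb E(N-A)_+$, where $N\sim N(0,1)$. For a fixed $u$ with $\|u\|=1$, the vector $Su$ has the law of $g-\langle g,u\rangle u$. Gaussian concentration gives $\langle(Su-Ae)_+,e\rangle\ge3a$ with probability at least $1-3e^{-cn}$, where $c$ does not depend on $\theta$.

If $\langle|u|,e\rangle\le\theta$, then at most $\sqrt\theta\,n$ components exceed $\sqrt\theta$ in modulus, and the remaining part of $u$ has norm at most $\theta^{3/4}$. For small $\theta$, the set of such unit vectors therefore has an $(a/2)$-net with at most $Ce^{cn/2}$ points. A union bound and $\|S\|\le3$ give the lower bound $a$ on the whole set. Take $\theta\le a$. □

## 3 Boundedness of level sets and KKT points

In this section and the next, we suppose that

$$\varepsilon\le\varepsilon_0,\qquad\omega\le3\varepsilon, \tag{3.1}$$

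where $\varepsilon_0>0$ is sufficiently small in terms of $L$.

For $\alpha\subset\{1,\dots,n\}$, let $B_\alpha$ have $i$th column $-Me_i$ if $i\in\alpha$, and $e_i$ otherwise. Put $\zeta=\delta8^{-n}$. Let $\mathcal E$ be the event on which:

- the bounds of Lemma 4(1) hold, so that $\|M\|\le5$;
- the conclusion of Lemma 5 holds with $A=10L^2$;
- for every $\alpha$, $\|M_{\alpha\alpha}^{-1}\|\le1/\zeta$ and all components of $B_\alpha^{-1}q$ have modulus at least $\zeta$.

**Lemma 6** $\mathbb P(\mathcal E)\ge1-Ce^{-cn}$.

*Proof* Only the last property needs proof. Write $S=\sqrt{1-\varepsilon^2}\,S'+\varepsilon S''$ with independent copies $S',S''$. The matrix $S''+W$ has independent $N(0,2/n)$ entries. Lemma 4(2) therefore gives $\mathbb P(\|M_{\alpha\alpha}^{-1}\|>1/\zeta)\le2n\zeta/\varepsilon$.

If $\|M\|\le5$, each row of $B_\alpha^{-1}$ has Euclidean length at least $1/6$. Given $M$, each component of $B_\alpha^{-1}q$ is then Gaussian with standard deviation at least $\delta/6$. It lies in $(-\zeta,\zeta)$ with probability at most $5\zeta/\delta$. Sum over the components and the $2^n$ sets $\alpha$. □

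**Theorem 1** *Suppose that (3.1) holds. On $\mathcal E$, the feasible set of (1.2) is nonempty, the level sets of $\Phi$ in it are bounded, and (1.1) has finitely many solutions. Moreover, every spurious KKT point gives a zero of $\Gamma$ in the deterministic set $\mathcal A\subset\Lambda^n$ defined by*

$$\begin{gathered}
c\le\|x\|\le C,\qquad\|y\|\le C,\qquad c\,\zeta^8n^{-3}\le\|z\|\le C,\\
\|s\|\le5\|z\|,\qquad|\langle x,z\rangle|\le(1-c)\|x\|\|z\| .
\end{gathered} \tag{3.2}$$

*Proof* There are finitely many solutions because all $M_{\alpha\alpha}$ are nonsingular. The rest takes four steps.

*Step 1: feasible points.* Let $x\ge0$ and $y=Mx+q\ge0$. Then $5\|x\|\ge\|q_-\|\ge1/(2L)$, so $b\le10L^2\|x\|e$. Hence

$$S(-x)-10L^2\|x\|e\le\omega x+\bar xe+\varepsilon Wx+\delta g .$$

If $\bar x\le\theta\|x\|/2$, then Lemma 5 applied to $-x/\|x\|$ gives $\theta\le\theta/2+C\varepsilon$, which is false. Therefore

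$$\bar x\ge\tfrac\theta2\|x\|,\qquad\langle x,y\rangle\ge\bar x^2-3\varepsilon\|x\|^2-\|q\|\|x\|\ge c\|x\|^2-C\|x\| . \tag{3.3}$$

Since $\langle x,y\rangle^2\le2\Phi(x)/n$, the level sets are bounded.

*Step 2: dual vectors.* Let $z\ne0$, $s=-M^Tz$ and $\langle z,s\rangle\ge0$. Put $\tau=\|z\|$. From $\langle z,Mz\rangle\le0$ we get $\bar z^2\le3\varepsilon\tau^2$.

If $\langle|z|,e\rangle\ge\theta\tau$, this implies $\langle z_+,e\rangle\ge\theta\tau/4$. Otherwise, Lemma 5 and the identity $s=Sz-\varepsilon Wz-\omega z-\bar ze$ give $\langle s_+,e\rangle\ge\theta\tau/2$. In both cases,

$$\langle z_++s_+,e\rangle\ge\theta\tau/4 . \tag{3.4}$$

Taking $z=-u$ shows that no nonzero $u\ge0$ satisfies $M^Tu\le0$. By Ville's theorem of the alternative, some $x\ge0$ has $Mx>0$. A large multiple of it is feasible.

*Step 3: upper bounds and the angle.* Let $(x,y,z,s)$ come from a spurious KKT point. By (2.1),

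$$\langle z,q\rangle=\langle z,y\rangle+\langle s,x\rangle=2\|x\circ y\|^2,$$

so $\|x\circ y\|^2\le C\tau$. We have $z_+=x\circ x\circ y$, $s_+=x\circ y\circ y$ and $\|y\|\le C\|x\|$. Hence (3.4) gives $\tau\le C\|x\|\|x\circ y\|$.

It follows that $\langle x,y\rangle\le\|x\circ y\|\le C\|x\|$. Now (3.3) bounds $\|x\|$, and hence also $\|y\|$ and $\tau$. Furthermore,

$$|\langle x,z\rangle|\le\|x-\bar xe\|\tau+\bar x|\bar z|\le\big(\sqrt{1-\theta^2/4}+\sqrt{3\varepsilon}\big)\|x\|\tau\le(1-c)\|x\|\tau .$$

*Step 4: the lower bound on $\tau$.* Let $t=\max_i\min\{x_i,y_i\}$, so that $t^4\le Cn\tau$. Put $\alpha=\{i:x_i\ge y_i\}$ and $u=\max\{x,y\}$. Then $\|B_\alpha u-q\|\le6t$ and $\|B_\alpha^{-1}\|\le C/\zeta$.

Suppose that $t\le c\zeta^2/\sqrt n$ with $c$ small. Then every $u_i$ is at least $\zeta/2$. So $D=\operatorname{diag}(x_i/(x_i+y_i))$ is within $2t/\zeta$ of the coordinate projection $D_\alpha$. The inverse of $I-D_\alpha+M^TD_\alpha$ has norm at most $C/\zeta$, so $I-D+M^TD$ is nonsingular.

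However, $w=z+s$ satisfies $z=Dw$ and $s=(I-D)w$. It is therefore a nonzero null vector of this matrix, a contradiction. Hence $\tau\ge c\zeta^8n^{-3}$. □

## 4 The number of spurious KKT points

We estimate in turn the determinant, the density and the integral in Lemma 3. Exact formulas related to the principal case of the first lemma appear in [19].

**Lemma 7** *Every $k\times k$ minor $\Delta$ of $M$, principal or not, satisfies*

$$\mathbb E\Delta^2\le\mathsf p\,e^{(2\omega+\varepsilon^2)n}\,k!/n^k .$$

*Proof* The component of $W$ along $ee^T/n$ is an independent $N(0,2/n)$ variable, and every minor is affine in it. Shifting this variable by $1/\varepsilon$ increases the second moment by a factor of at most $2+n/\varepsilon^2$. So it suffices to treat a minor of $\omega I+G$, say with rows $\alpha$ and columns $\beta$.

Put $a=(1+\varepsilon^2)/n$. The covariance of $G_{ij}$ and $G_{lm}$ is

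$$a\,\mathbf 1_{\{(l,m)=(i,j)\}}+a'\,\mathbf 1_{\{(l,m)=(j,i)\}},\qquad |a'|\le a .$$

View a bijection $\pi:\alpha\to\beta$ as a union of disjoint directed paths and cycles. The entries on its arcs are independent, except for the two arcs of a 2-cycle. Separate the means of the loops and of the 2-cycles from their centered parts. This gives

$$\det(\omega I+G)_{\alpha\beta}=\sum_{T\subset\alpha\cap\beta}\pm\,h_{|T|}\,D_T .$$

Here $h_l$ is the mean of an $l\times l$ principal minor of $\omega I+G$, and $D_T$ is $\det G_{\alpha\setminus T,\beta\setminus T}$ with every monomial replaced by its Wick product.

The inner product of two Wick monomials is a sum over matchings between their arcs, in which each arc is matched with itself or with its reverse. In particular, different $D_T$ are orthogonal. If reversing some arcs of $\pi$ gives another bijection between the same sets, the reversed arcs form a union of cycles. Thus, with $l=|T|$,

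$$\mathbb ED_T^2\le a^{k-l}\sum_\pi2^{\operatorname{cycles}(\pi)}\le a^{k-l}(k-l+1)! .$$

For the last step, identify $\beta\setminus\alpha$ with $\alpha\setminus\beta$, which can only add cycles. Then use the fact that $2^{\operatorname{cycles}}$ sums to $(m+1)!$ over the permutations of $m$ elements.

Only loops and 2-cycles contribute to $h_l$. So $|h_l|/l!$ is at most the coefficient of $t^l$ in $\exp(\omega t+at^2/2)$. For $l\ge1$, evaluate this series at $t=\sqrt{l/a}\le n$ and apply Stirling's bound to get

$$h_l^2\le3\sqrt n\,l!\,a^le^{2\omega n}.$$

This also holds for $h_0=1$. Summing over at most $\binom kl$ sets $T$ of each size gives the bound $Cn^3e^{2\omega n}a^kk!$. Finally, $a^k\le e^{\varepsilon^2n}n^{-k}$. □

For $p\in\mathcal A$, define

$$\tau=\|z\|,\qquad\hat z=z/\tau,\qquad\hat s=s/\tau,\qquad\rho=\langle\hat z,e\rangle,\qquad\kappa=\omega+\langle\hat z,\hat s\rangle+\rho^2 .$$

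By (2.1), $\kappa\ge\omega$. With $J=\operatorname{diag}(1,-1)$, introduce the $n\times2$ matrices

$$U=[x,\ \hat z],\qquad V=[\,y-\omega x-\bar xe-b,\ \ \hat s+\omega\hat z+\rho e\,],\qquad Z=SU+\varepsilon WUJ+\delta[g,\ 0].$$

Then $\Gamma(p)=0$ if and only if $Z=V$. By (3.2), the eigenvalues of $\Sigma=U^TU/n$ lie in $[c,C]$, and $\|V\|_F^2\le Cn$. Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$.

**Lemma 8** *Let $p\in\mathcal A$. Then $\Gamma(p)$ has a density $f_p$, and for every $v\in(0,1]$,*

$$f_p(0)\le\mathsf p\,\tau^{-n}\exp\Big(n\Big[v^2+C\varepsilon^2+C\kappa-\frac{c\kappa^2}{\varepsilon^2}\Big]\Big)\prod_{i=1}^n\varphi_\Sigma\big((V-vU)_i\big), \tag{4.1}$$

*where the subscript $i$ denotes a row. Moreover, every minor $\Delta$ of $M$ satisfies*

$$\mathbb E[\Delta^2\mid\Gamma(p)=0]\le\mathsf p\,\mathbb E\Delta^2 . \tag{4.2}$$

*Proof* For an $n\times2$ matrix $T$ with first column $T_1$,

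$$\operatorname{Var}(\operatorname{tr}T^TZ)=\frac1{2n}\|TU^T-UT^T\|_F^2+\frac{\varepsilon^2}{2n}\|TJU^T+UJT^T\|_F^2+\delta^2T_1^TT_1 . \tag{4.3}$$

This form splits orthogonally between the matrices with $U^TT=0$ and the four-dimensional space $\{UH:H\in\mathbb R^{2\times2}\}$. On the first space it is at least $\operatorname{tr}(T\Sigma T^T)$. On the second, the middle term controls $H_{11}$, $H_{22}$ and $H_{12}-H_{21}$, and the last term controls $H_{21}$. So there the form is at least $c\delta^2\|T\|_F^2$. The same argument shows that $\Gamma(p)$ is nondegenerate whenever $x$ and $z$ are linearly independent.

Let $Q$ be the quadratic form of the inverse covariance of $Z$, evaluated at $V$. We obtain $Q\le\mathsf p$ and

$$f_p(0)\le\mathsf p\,\tau^{-n}(2\pi)^{-n}(\det\Sigma)^{-n/2}e^{-Q/2}. \tag{4.4}$$

Let $K=U^TV/n$, with symmetric part $K_s$ and skew part $K_a$, and put

$$Q_v=\tfrac1n\operatorname{tr}\big[\Sigma^{-1}(V-vU)^T(V-vU)\big].$$

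For every $T$ we have $Q\ge2\operatorname{tr}(T^TV)-\operatorname{Var}(\operatorname{tr}T^TZ)$. Choose $T=V\Sigma^{-1}+UH$ with $H$ symmetric. The first term of (4.3) does not depend on $H$, and it equals

$$nQ_0-n\operatorname{tr}\big[(\Sigma^{-1}K)^2\big]\le nQ_0+Cn\|K_a\|_F^2 .$$

The other two terms sum to at most $C\varepsilon^2n(1+\|H\|_F^2)$. Also $\operatorname{tr}(T^TV)=nQ_0+n\operatorname{tr}(HK_s)$. Taking $H=cK_s/\varepsilon^2$ with $c$ small gives

$$Q/n\ge Q_0-C\|K_a\|_F^2-C\varepsilon^2+c\|K_s\|_F^2/\varepsilon^2 . \tag{4.5}$$

By (2.1) and the Cauchy–Schwarz inequality, $\langle x,\hat s\rangle^2\le\langle x,y\rangle\langle\hat z,\hat s\rangle\le C\kappa$. Hence

$$K_{12}^2=\big(\langle x,\hat s\rangle+\omega\langle x,\hat z\rangle+\bar x\rho\big)^2\le C\kappa,\qquad\|K_a\|_F^2\le C\kappa+C\|K_s\|_F^2 .$$

Furthermore,

$$Q_0=Q_v-2v^2+2v\operatorname{tr}(\Sigma^{-1}K_s)\ge Q_v-2v^2-C\|K_s\|_F .$$

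Since $\varepsilon\le\varepsilon_0$, half of the last term in (4.5) absorbs $C\|K_s\|_F^2+C\|K_s\|_F$, at the cost of a further $C\varepsilon^2$. Using $\|K_s\|_F\ge K_{22}=\kappa$, we arrive at

$$Q/n\ge Q_v-2v^2-C\varepsilon^2-C\kappa+c\kappa^2/\varepsilon^2 .$$

Together with (4.4), this proves (4.1).

For (4.2), write $G=G^\circ+\mathbb E[G\mid Z]$, where $G^\circ$ is independent of $Z$. The matrix $\mathbb E[G\mid Z]$ is linear in $Z$ and has the form $A_1U^T+UA_2^T$, so its rank is at most four. For fixed $G^\circ$, the minor $\Delta$ is therefore a polynomial of degree at most four in $Z$.

Expansion in Hermite polynomials and the Cauchy–Schwarz inequality show that such a polynomial $h$ in $2n$ standard Gaussian variables satisfies $h(\xi)^2\le C(2n+\xi^T\xi)^4\,\mathbb Eh^2$. Apply this after standardizing $Z$, so that $\xi^T\xi=Q\le\mathsf p$, and average over $G^\circ$. □

The next inequality is the center of the proof. Its right-hand side has to be one, because it will be raised to the power $n$.

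For $\ell>0$, let $\Lambda(\ell)$ be the surface $\Lambda$ with the equations of $\Lambda_0$ replaced by $z=x^2y/\ell^3$ and $s=xy^2/\ell^3$. Equip it with the measure

$$dm_\ell=|dx\wedge dz|+|dy\wedge ds|+\sqrt2\,|dx\wedge ds|+\sqrt2\,|dy\wedge dz|+\ell^{-1}|dx\wedge dy|+\ell\,|dz\wedge ds| .$$

**Lemma 9** *For every $R\ge1$ there is $\lambda\ge1$ with the following property. Let $0<\ell\le R$. Let $\gamma$ be a Gaussian density on $\mathbb R^2$ whose mean has length at most $R$ and whose covariance has eigenvalues in $[1/R,R]$. Then*

$$\int_{\Lambda(\ell)}\gamma(y-x,\ s-z)\,e^{-\lambda zs}\,dm_\ell\le1 . \tag{4.6}$$

*Proof* Constants in this proof depend on $R$. Consider the map $(x,y,z,s)\mapsto(y-x,s-z)$. It sends $\Lambda_1$ and $\Lambda_2$ onto the two quadrants in which the coordinates have opposite signs. On these pieces $zs=0$, and $m_\ell$ is carried to Lebesgue measure.

On the curved piece, put $x=\ell X$ and $y=\ell Y$. Then $z=X^2Y$, $s=XY^2$ and

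$$dm_\ell=\ell\big(X^2+Y^2+4\sqrt2XY+1+3X^2Y^2\big)\,dX\,dY .$$

The map becomes $(\ell(Y-X),\ XY(Y-X))$, and its Jacobian has modulus $\ell|X^2-Y^2|$. It sends $\{Y>X\}$ and $\{Y<X\}$ bijectively onto the other two open quadrants.

Write $\tilde\gamma=\gamma(\ell(Y-X),XY(Y-X))$. Since $\gamma$ has total mass one, the integral in (4.6) equals $1+\ell(I_1-I_2+I_3)$, where

$$\begin{aligned}
I_1&=\int_{X,Y>0}\big(2\min\{X,Y\}^2+4\sqrt2XY+1+3X^2Y^2\big)e^{-\lambda(XY)^3}\,\tilde\gamma\,dX\,dY,\\
I_2&=\int_{X,Y>0}|X^2-Y^2|\big(1-e^{-\lambda(XY)^3}\big)\,\tilde\gamma\,dX\,dY,\\
I_3&=\int_{z,s<0}\gamma(0,s-z)\,e^{-\lambda zs}\,dz\,ds .
\end{aligned}$$

Restriction to $[1,2]\times[3,4]$ shows that $I_2\ge c$ for all $\lambda\ge1$.

We have $\gamma(\xi_1,\xi_2)\le Ce^{-c\xi_2^2}$. Hence the integrand of $I_1$ is at most

$$C\exp\big(-\tfrac\lambda2(XY)^3-c(XY)^2(X-Y)^2\big).$$

This function is integrable for $\lambda=1$. On $X/2\le Y\le2X$, the first term in the exponent suffices. On $Y<X/2$, the integral in $Y$ is at most $C\min\{X,X^{-2}\}$, and the remaining region is symmetric. Similarly, the integrand of $I_3$ is at most $C\exp(-c(s-z)^2-\lambda zs)$, which is integrable for $\lambda=1$.

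By dominated convergence, $I_1+I_3\to0$ as $\lambda\to\infty$, uniformly in $\ell$ and $\gamma$. Choose $\lambda$ so that $I_1+I_3\le I_2$. □

**Theorem 2** *There is $C_1$, depending only on $L$, such that if (3.1) holds and $\omega\ge C_1\varepsilon^2$, then*

$$\mathbb E\,\#\{p\in\mathcal A:\Gamma(p)=0\}\le\mathsf p\,\exp(-cn\omega^2/\varepsilon^2).$$

*Proof* The set $\Lambda^n$ is a finite union of smooth strata of dimension at most $2n$. Apply Lemma 3 on the part of each stratum where $x$ and $z$ are linearly independent. Only the strata of dimension $2n$ contribute.

*Step 1: the determinant.* The derivative $\Gamma'$ is the product of

$$\begin{pmatrix}M&-I&0&0\\0&0&M^T&I\end{pmatrix}$$

and a tangent matrix that has one $4\times2$ block for each index. Expand its determinant by the Cauchy–Binet formula. A nonzero term selects two of $x_i,y_i,z_i,s_i$ for every $i$, and it selects exactly $n$ variables from $(z,s)$ in total. Consequently, the pairs $xy$ and $zs$ are selected equally often.

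Suppose that the term selects $k_1$ components of $x$ and $k_2$ components of $z$. Up to sign, it is the product of the $n$ selected two-forms and two minors $\Delta_1,\Delta_2$ of $M$, of sizes $k_1,k_2$. The number $|k_1-k_2|$ is at most the number of selected pairs $xs$ and $yz$.

Put $k=k_1+k_2$ and $v=\sqrt{\max\{k,1\}/(2n)}\le1$. Convexity gives $k_1^{k_1}k_2^{k_2}\le2^{|k_1-k_2|}(k/2)^k$. By Lemma 7, (4.2), the Cauchy–Schwarz inequality and Stirling's bound,

$$\mathbb E\big[|\Delta_1\Delta_2|\ \big|\ \Gamma(p)=0\big]\le\mathsf p\,e^{(2\omega+\varepsilon^2)n}\,2^{|k_1-k_2|/2}\,v^k\,e^{-nv^2}. \tag{4.7}$$

Group the terms by the $2n+1$ values of $k$. For each group, use (4.1) with the same $v$. The factors $e^{nv^2}$ and $e^{-nv^2}$ cancel.

*Step 2: freezing the parameters.* Divide $\mathcal A$ into cells on which each of $\|x\|$, $\langle x,\hat z\rangle$, $\bar x$, $\rho$ and $\log\tau$ varies by at most $1/n$. By (3.2), $\mathsf p$ cells suffice. Fix a cell, and mark the values at one of its points by a star. Change variables to

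$$(x',y',z',s')=(vx,\ y,\ vz/\tau_*,\ s/\tau_*).$$

Each index now lies in $\Lambda(\ell)$, where $\ell=(v\tau_*)^{1/3}\le C$.

Let $\gamma_i$ be the Gaussian density with covariance $\Sigma_*$ and mean $(\bar x_*+b_i,\,-\rho_*)$. The matrix with rows

$$(y_i'-x_i'-\bar x_*-b_i,\ \ s_i'-z_i'+\rho_*)$$

differs from $V-vU$ by at most $C(\omega+1/n)\sqrt n$ in Frobenius norm, and both matrices have Frobenius norm at most $C\sqrt n$. Also $\|\Sigma-\Sigma_*\|\le C/n$ and $\sum_iz_i's_i'\le Cn\kappa$. Take $\lambda$ from Lemma 9, with $R$ depending only on $L$. On the cell we obtain

$$\tau^{-n}\prod_i\varphi_\Sigma\big((V-vU)_i\big)\le Ce^{Cn(\omega+\kappa)}\,\tau_*^{-n}\prod_i\gamma_i(y_i'-x_i',\ s_i'-z_i')\,e^{-\lambda z_i's_i'} . \tag{4.8}$$

*Step 3: summation.* The exponential factors that remain outside the products in (4.1), (4.7) and (4.8) combine to at most

$$\exp\big(n[C(\varepsilon^2+\omega+\kappa)-c\kappa^2/\varepsilon^2]\big).$$

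The constants here do not depend on $C_1$. Since $\kappa\ge\omega\ge C_1\varepsilon^2$, this is at most $\exp(-cn\omega^2/(2\varepsilon^2))$ when $C_1$ is large.

The factor $v^k\tau_*^{-n}$ turns the product of the selected two-forms into the same product in the primed variables. The factor $2^{|k_1-k_2|/2}$ is covered by a weight $\sqrt2$ on each pair $xs$ and $yz$. The weights $\ell^{-1}$ on $xy$ and $\ell$ on $zs$ may be inserted freely, because these pairs occur equally often.

Now drop all restrictions on the selection, and enlarge the cell to $\Lambda(\ell)^n$. The contribution of this cell and this value of $k$ is at most

$$\mathsf p\,e^{-cn\omega^2/\varepsilon^2}\prod_{i=1}^n\int_{\Lambda(\ell)}\gamma_i(y-x,s-z)\,e^{-\lambda zs}\,dm_\ell .$$

By Lemma 9, every integral is at most one. Summing over the cells and over $k$ completes the proof. □

## 5 A sufficient condition

**Theorem 3** *Suppose that Assumption 1 holds. There are constants $C_1,C,c>0$, depending only on $L$, with the following property. If*

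$$\omega\ge C_1\varepsilon^2,$$

*then, with probability at least*

$$1-(Cn/\delta)^C\exp\big(-cn\min\{1,\ \omega^2/\varepsilon^2\}\big),$$

*problem (1.2) is feasible, has bounded level sets, and has exactly one KKT point $x^*$. This point is the unique solution of (1.1).*

*Proof* If $\omega>3\varepsilon$, then $M$ is positive definite whenever $\|W\|\le3$. In that case (1.1) has a unique solution [2], the level sets are bounded, and no KKT point is spurious [6, Theorem 1]. Increase $C_1$ so that $C_1>3/\varepsilon_0$. All remaining cases then satisfy (3.1).

By Lemma 6, Theorems 1 and 2, and Markov's inequality, with the stated probability $\mathcal E$ holds and no KKT point is spurious. By Theorem 1, $\Phi$ attains its minimum on the feasible polyhedron $P$. The constraints are linear, so a minimizer is a KKT point, and hence a solution.

It remains to prove uniqueness, which is a mountain pass argument. Suppose that there are two solutions. Choose a level set $\Omega\subset P$ containing the segment between them, and let $\Pi_P$ be the Euclidean projection onto $P$. For small $t>0$, the map $T(x)=\Pi_P(x-t\nabla\Phi(x))$ is continuous and satisfies

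$$\Phi(T(x))\le\Phi(x)-c'\|T(x)-x\|^2\qquad(x\in\Omega)$$

for some $c'>0$. Along every orbit in $\Omega$, the steps tend to zero and all accumulation points are KKT points. There are finitely many KKT points, so every orbit converges to a solution.

For small $\eta$, the set $\{x\in\Omega:\Phi(x)<\eta\}$ splits into separated neighborhoods of the solutions. Steps from this set have length at most $\sqrt{\eta/c'}$, so each neighborhood is invariant under $T$. The basins of attraction are therefore open in $\Omega$. They partition the segment into at least two nonempty relatively open sets, which is impossible. □

**Corollary 1** *On the event of Theorem 3, every KKT point produced by any algorithm for (1.2), from any starting point, equals $x^*$. If the iterates $x^k$ are feasible, $\Phi(x^k)$ is nonincreasing, and one accumulation point is a KKT point, then $x^k\to x^*$.*

*Proof* The first claim is immediate. In the second, $\Phi(x^k)\to0$ and the sequence is bounded, so its only accumulation point is $x^*$. □

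**Remark 1** The noise in $q$ is needed only for nondegeneracy. For fixed $\varepsilon$ and $\omega$, the probability in Theorem 3 tends to one even if $\delta=e^{-o(n)}$. The term $ee^T/n$ has a real role in the proof: it gives (3.2), and in particular it keeps $x$ and $z$ from being nearly parallel. We make no claim without this term.

## 6 Failure of the matrix conditions

We now show that Theorem 3 is not a consequence of a hidden $P$-matrix property. The proof selects a principal submatrix greedily, an idea familiar from the large average submatrix problem [20].

**Theorem 4** *There are absolute constants $\varepsilon_1,c_1,c,C>0$ with the following property. If Assumption 1 holds, $\varepsilon\le\varepsilon_1$ and $\omega\le c_1\varepsilon$, then with probability at least $1-Ce^{-c\varepsilon^2n}$ the matrix $M$ is not a $P_0$-matrix.*

*Proof* We may suppose that $n$ is large. Conjugation by a diagonal matrix of independent random signs preserves the $P_0$ property and the law of $(S,W)$. So it suffices to consider

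$$M'=\omega I+S+\varepsilon W+\sigma\sigma^T/n,$$

where $\sigma$ is uniform on $\{\pm1\}^n$ and independent of $(S,W)$. Take $\theta$ from Lemma 5 with $A=0$. Put

$$a=8/\theta^2,\qquad r=\mathbb P(N(0,1)\le-a),\qquad k=\lfloor rn/2\rfloor .$$

*Step 1: a submatrix on which $W$ has negative mean.* Scan the indices in order, and accept the first one. When a set $\alpha$ of $j$ indices has been accepted, accept the next index $i$ if

$$\sqrt{n/j}\,\sum_{l\in\alpha}W_{il}\le-a .$$

Each test uses new entries and succeeds with probability $r$. So with probability at least $1-Ce^{-cn}$ we can stop with $|\alpha|=k$.

Let $\xi_1,\dots,\xi_{k-1}$ be the accepted test values. Given the outcomes of the tests, they are independent standard normal variables conditioned to be at most $-a$. The components of $W_{\alpha\alpha}$ orthogonal to the tests keep their original law. Replacing the $\xi_j$ by new standard normal variables $\xi_j'$ gives

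$$W^*:=\sqrt{n/k}\,W_{\alpha\alpha}=\widetilde W+R-R' .$$

Here $\widetilde W$ has the law of $W$ in dimension $k$. The matrix $R$ is symmetric with zero diagonal and $R_{j+1,l}=\xi_j/\sqrt{jk}$ for $l\le j$, and $R'$ is formed in the same way from the $\xi'_j$.

With probability at least $1-Ce^{-cn}$, we have $\|\widetilde W\|\le3$, $\|R'\|_F\le2$ and $\|R\|_F\le Ca$. The off-diagonal entries of $R$ are at most $-a/k$. With norms and means now normalized in $\mathbb R^k$, it follows that

$$\|W^*\|\le Ca,\qquad\langle u,W^*u\rangle\le6\|u\|^2-a\bar u^2\quad(u\ge0). \tag{6.1}$$

*Step 2: a dual estimate.* The matrix $S^*=\sqrt{n/k}\,S_{\alpha\alpha}$ has the law of $S$ in dimension $k$, so Lemma 5 applies to it. Put

$$B=S^*+\varepsilon W^*+\sqrt{n/k}\,\omega I,$$

and take $c_1=\sqrt r/2$, so that $\sqrt{n/k}\,\omega\le\varepsilon$. We claim that

$$\|(B^Tu)_-\|\ge\varepsilon\|u\|\qquad(u\ge0). \tag{6.2}$$

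Let $\|u\|=1$. If $\bar u\ge\theta$, then (6.1) gives $\langle u,B^Tu\rangle\le-\varepsilon$, which implies (6.2). If $\bar u<\theta$, then for small $\varepsilon_1$,

$$\|(B^Tu)_-\|\ge\langle(S^*u)_+,e\rangle-Ca\varepsilon\ge\theta-Ca\varepsilon\ge\varepsilon .$$

*Step 3: a sign-reversed vector.* By the minimax theorem and (6.2),

$$\min_{z\ge0,\ \|z\|\le1}\ \max_i\,(Bz)_i=\max_{u\ge0,\ \bar u=1}\big(-\|(B^Tu)_-\|\big)\le-\varepsilon .$$

Let $z$ be the minimizer of least norm. It is nonzero and independent of $\sigma$. By Hoeffding's inequality, $|\langle\sigma_\alpha,z\rangle|<\varepsilon$ with probability at least $1-2e^{-k\varepsilon^2/2}$. On this event,

$$\sqrt{n/k}\,M'_{\alpha\alpha}z=Bz+\sqrt{k/n}\,\langle\sigma_\alpha,z\rangle\,\sigma_\alpha<0 .$$

Since $z\ge0$, Lemma 2 shows that $M'$ is not a $P_0$-matrix. □

**Corollary 2** *Let Assumption 1 hold with fixed $L,\delta,\varepsilon,\omega$, where $\varepsilon\le\varepsilon_1$ and $C_1\varepsilon^2\le\omega\le c_1\varepsilon$. With probability tending to one as $n\to\infty$, problem (1.2) has no spurious KKT point for $F(x)=Mx+q$, but it has one for $F(x)=Mx+q'$ with a suitable $q'$ depending on $M$.*

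*Proof* The first claim is Theorem 3. By Theorem 4 and Lemma 2, there are a positive diagonal matrix $D$ and a vector $z\ne0$ with $M^Tz+Dz=0$. After a change of sign, some component of $z$ is positive. Put $s=Dz$.

If $z_i>0$, set $x_i=(z_i^2/s_i)^{1/3}$ and $y_i=(s_i^2/z_i)^{1/3}$. Otherwise, set $x_i=y_i=0$. Every index then lies in $\Lambda_0$ or $\Lambda_3$. By Lemma 1, $x$ is a spurious KKT point for $q'=y-Mx$. □

**Remark 2** The interval for $\omega$ in Corollary 2 is nonempty for all small $\varepsilon$, and the ratio of its endpoints grows like $1/\varepsilon$. Throughout this interval, no condition on the Jacobian alone can imply the conclusion of Theorem 3.

## 7 Conclusion

For the nearly skew-symmetric Gaussian linear problems of Assumption 1, a Tikhonov term of order $\varepsilon^2$ leaves the filter reformulation, with high probability, with a single KKT point, and this point is the solution. For small $\varepsilon$, monotonicity, the $P$ property, row sufficiency and the $P_0$ property all need a term of order $\varepsilon$. This gives one answer to the request in [6] for other conditions.

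Several questions remain open. We have not computed the constant $C_1$, proved that spurious points appear when $\omega$ is a small multiple of $\varepsilon^2$, or bounded the number of iterations of a filter method. It would also be useful to treat nonlinear maps, non-Gaussian data and other merit functions.
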